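# THE COST OF AVOIDING SCALARIZATION IN SUM OF SQUARES RELAXATIONS OF ROBUST SEMI-DEFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hol and Scherer showed that, under a constraint qualification, robust positive definiteness of a $p\times p$ polynomial matrix $F(x)$ can be certified by sum-of-squares (sos) multipliers for $v^TF(x)v$ that are only quadratic in $v$. We determine what this restriction costs in the degree in $x$. Let $F$ be affine, and let $-I\preceq F\preceq I$ have matrix sos certificates of bounded degree. Suppose that $v^TF(x)v\ge0$ has a certificate of bounded degree in $x$ and of degree $2k$ in $v$, where $2\le k\le p$. We prove that $F+\epsilon I$ then has a matrix certificate of degree $O(k\log(2p/k)/\sqrt\epsilon)$, whatever the number of parameters and constraints. For large $p$ and small $\epsilon$ this order is optimal jointly in $p$, $k$ and $\epsilon$. The lower bound rests on a no-cloning inequality. It yields robust Linear Matrix Inequalities (LMIs) for which scalarization is exact at polynomial size, while the matrix relaxation with full monomial bases needs size $p^{\Omega(\log p)}$ to reach a fixed accuracy.

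**Keywords:** Sum-of-squares (sos), polynomial matrices, robustness, degree bounds, Linear Matrix Inequalities (LMI)

## 1. INTRODUCTION

The constraint of a robust Semi-Definite Program (SDP) requires a symmetric $p\times p$ polynomial matrix $F(x)$ to be positive definite on an uncertainty set $\mathbf\Delta=\{x\in\mathbb R^m: G(x)\preceq0\}$, where $G$ is a symmetric $q\times q$ polynomial matrix. The margin of such a constraint is measured by the problem

$$\text{infimize }\ \gamma\quad\text{subject to}\quad F(x)+\gamma I\succ0\ \text{ for all }x\in\mathbf\Delta. \tag{1}$$

There are two standard sum-of-squares (sos) relaxations of (1). Scalarization certifies the polynomial $v^TF(x)v+\gamma$ for unit vectors $v$, with multipliers that depend on $(v,x)$. The matrix relaxation of (Hol and Scherer, 2005; Scherer and Hol, 2006) admits only multipliers that are quadratic in $v$. It still converges under a constraint qualification, and at a fixed degree in $x$ its size is quadratic in each of $p$ and $q$. Section 4 of (Hol and Scherer, 2005) argues on these grounds in favour of the matrix relaxation. That comparison leaves open how far the degree in $x$ must rise to compensate for the low degree in $v$.

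As an example, let the uncertainty be a symmetric matrix $X$ with $-I\preceq X\preceq I$. Constrain its Lyapunov operator $Y\mapsto (XY+YX)/2$ to be positive semi-definite on the space of symmetric matrices $Y$, and let $F=X$. Testing the operator on $Y=vv^T$ gives $\|v\|^2\,v^TXv\ge0$. This is an exact scalarized certificate, with a multiplier that is quartic in $v$ and independent of $X$. We will see that matrix certificates for $X+\epsilon I$ need degree of order $\log p/\sqrt\epsilon$.

Degree bounds for matrix certificates are given in (Helton and Nie, 2010; Huang, 2024) and, on the sphere, in (Fang and Fawzi, 2021). For scalar problems with fixed constraints, the worst-case dependence on the margin has recently been determined (Zhao and Gan, 2026; Taveira Blomenhofer *et al.*, 2026). The constants in these results depend on the constraints or on the number of variables. Lower bounds that grow with the dimension, such as those in (Grigoriev, 2001; Harrow *et al.*, 2019), concern instances that are also hard for scalar certificates. The closest earlier work is (Kellner *et al.*, 2015). It sets up both hierarchies for the containment of spectrahedra, shows that the scalarized one is at least as strong as the complete positivity criterion of (Helton *et al.*, 2013), and compares the two numerically. We know of no earlier dimension-uniform bound on the cost of converting a scalarized certificate into a matrix one.

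Throughout the paper $2\le k\le p$, and

$$D:=\binom{p+k-1}{k}$$

is the number of monomials of degree $k$ in $v$. Since $\max\{p/k,3/2\}^k\le D\le(2\mathrm ep/k)^k$, the quantity $\log D$ has the order of $k\log(2p/k)$. Our main results are the following.

- If $-I\preceq F\preceq I$ has matrix certificates of degree $2d$, then a scalarized certificate for $F$ of degree $2k$ in $v$ and $2d$ in $x$ can be converted into a matrix certificate for $F+\epsilon I$ of degree $2d+O(\deg F\cdot\log D/\sqrt\epsilon)$. The constant is absolute.
- For large $p$ and small $\epsilon$ the term $\log D/\sqrt\epsilon$ is necessary. This holds for affine $F$, both with an affine $G$ and with a diagonal quadratic $G$. If $p/k$ is large, the same cost is incurred by merely halving the degree in $v$.

The two kinds of certificates are defined in Section 2. The conversion is proved in Section 3 and the lower bound in Section 4. In Section 5 we draw the consequences for the size of the LMI relaxations.

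## 2. MATRIX AND SCALARIZED CERTIFICATES

Let $\mathcal M_r^p$ be the cone of finite sums of matrices $T^TT$ and $-V^TGV$, where $T(x)$ and $V(x)$ are polynomial matrices with $p$ columns and degree at most $r$. In the notation of (Hol and Scherer, 2005) these are the matrices $S_0-\langle S,I_p\otimes G\rangle_p$ with $S_0$ and $S$ sos of degree at most $2r$. We call $r$ the *order*. The constraint qualification of that paper states that $M-\|x\|^2\in\mathcal M_r^1$ for some $M$ and $r$.

If $H\in\mathcal M_r^p$ and $B(x)$ is a $p\times p'$ matrix of degree at most $\nu$, then $B^THB\in\mathcal M_{r+\nu}^{p'}$. In particular, taking traces and multiplying a scalar by $I$ preserve the order. Multiplication by an sos polynomial of degree $2\nu$ raises it by at most $\nu$.

We say that $F$ has a *certificate of type $(k,d)$* if

$$v^TF(x)v=s_0(v,x)-\mathrm{Trace}\big(S(v,x)G(x)\big)\quad\text{for all }x\text{ and all }\|v\|=1, \tag{2}$$

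where the polynomial $s_0$ and the $q\times q$ matrix $S$ are sos, with factors of degree at most $k$ in $v$ and at most $d$ in $x$. We use this definition for $k=1$ as well. The scalarization in (Hol and Scherer, 2005) takes the form (2) on the unit sphere, with $G$ the diagonal matrix of its scalar constraints on $x$. We use the same $G$ in both relaxations, so that they differ only in the degree in $v$.

**Lemma 1.** If $F$ has a certificate of type $(k,d)$, then the factors can be chosen as forms of degree $k$ in $v$, and

$$\|v\|^{2k-2}v^TF(x)v=s_0(v,x)-\mathrm{Trace}\big(S(v,x)G(x)\big) \tag{3}$$

holds identically. In particular, $F$ has a certificate of type $(1,r)$ iff $F\in\mathcal M_r^p$.

**Proof.** Averaging (2) over $\pm v$ replaces each factor by its even and its odd part. On the sphere each part agrees with a form of degree $k$ or $k-1$ in $v$. In the second case we multiply its square by $\|v\|^2$. Then (3) holds on the sphere, and hence everywhere by homogeneity. For $k=1$ the right-hand side is a sum of terms $\|T(x)v\|^2$ and $-v^TV(x)^TG(x)V(x)v$. ■

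We write $\gamma_{l,r}$ for the infimum of all $\gamma$ such that $F+\gamma I$ has a certificate of type $(l,r)$. Thus $\gamma_{1,r}$ is the value of the matrix relaxation of (1) of order $r$.

**Lemma 2.** Let $\deg F\le f$ and $\delta>0$, and suppose that $F+\delta I$ and $I-F$ belong to $\mathcal M_r^p$. If the univariate polynomial $\psi$ has degree at most $2\nu$ and is nonnegative on $[-\delta,1]$, then $\psi(F)\in\mathcal M^p_{r+\nu f}$.

**Proof.** By the Markov–Lukács theorem, $\psi=\sigma_0+(t+\delta)(1-t)\sigma_1$ with sos polynomials of degrees at most $2\nu$ and $2\nu-2$. Insert the identity

$$(1+\delta)(t+\delta)(1-t)=(t+\delta)^2(1-t)+(1-t)^2(t+\delta)$$

and substitute $F$ for $t$. ■

## 3. ELIMINATION OF THE SCALARIZING VECTOR

We substitute for $v$ a polynomial in $F(x)$ applied to a Gaussian vector. The argument carries out two classical ideas within the cones $\mathcal M_r^p$. One is that accretive operators have contractive resolvents (Lumer and Phillips, 1961). The other is the Chebyshev filtering behind the $\log p/\sqrt\epsilon$ bound for the Lanczos method with a random start (Kuczyński and Woźniakowski, 1992).

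**Theorem 3.** There is an absolute constant $C$ with the following property. Let $2\le k\le p$ and $\deg F\le f$. Suppose that $I\pm F\in\mathcal M_d^p$ and that $F$ has a certificate of type $(k,d)$. Then for every $\epsilon\in(0,1]$,

$$F+\epsilon I\in\mathcal M_r^p\quad\text{for some}\quad r\le d+Cf\,\frac{\log D}{\sqrt\epsilon}.$$

**Proof.** Let $N$ be the least positive integer with $9^{Nk}\ge2kD$. Since $D\ge(3/2)^k$, we have $Nk=O(\log D)$. For $\delta\in(0,1]$ put $n=\lceil4/\sqrt\delta\rceil\le5/\sqrt\delta$. We will show, for $r\ge d$ and $r'=r+knNf$, that

$$F+\delta I\in\mathcal M_r^p\quad\Longrightarrow\quad F+\tfrac{49}{50}\delta I\in\mathcal M_{r'}^p. \tag{4}$$

The theorem follows by starting from $\delta=1$, $r=d$ and iterating until $\delta\le\epsilon$. Indeed, the values of $n$ are bounded by a geometric sequence with sum $O(1/\sqrt\epsilon)$.

To prove (4), parametrize $t\in[-\delta,1]$ by $(t+\delta)/(1+\delta)=\sin^2\theta$ with $0\le\theta\le\pi/2$, and define

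$$\chi(t)=\sin^2(n\theta),\qquad h(t)=\frac{\chi(t)}{1+t/\delta}=\frac{\delta}{1+\delta}\,\frac{\sin^2(n\theta)}{\sin^2\theta}.$$

These are polynomials in $t$ of degrees $n$ and $n-1$. If $t\le-\frac{24}{25}\delta$, then $\sin\theta\le\sqrt\delta/5$ and hence $n\theta\le\pi/2$. Therefore

$$h(t)\ge\frac\delta2\Big(\frac{2n}{\pi}\Big)^2\ge\frac{32}{\pi^2}>3\quad\text{for }-\delta\le t\le-\tfrac{24}{25}\delta. \tag{5}$$

For vectors $w,z$, put $\alpha=\|w+z\|^2$ and $\beta=\|w\|^2$. Then

$$\alpha^k-\beta^k-2k\beta^{k-1}w^Tz=(\alpha-\beta)^2\sum_{i=0}^{k-2}(i+1)\beta^i\alpha^{k-2-i}+k\beta^{k-1}\|z\|^2, \tag{6}$$

and the right-hand side is sos in $(w,z)$.

Fix $g\in\mathbb R^p$ and let $w_i=(I+F/\delta)^ih(F)^Ng$ for $i=0,\dots,N$. These vectors have degree at most $nNf$ in $x$. Substituting $v=w_i$ in (3) gives $\|w_i\|^{2k-2}w_i^TFw_i\in\mathcal M_{r'}^1$. By (6) with $w=w_i$ and $z=Fw_i/\delta$ we infer that $\|w_{i+1}\|^{2k}-\|w_i\|^{2k}\in\mathcal M_{r'}^1$ for $i<N$. Summation gives

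$$\|\chi(F)^Ng\|^{2k}-\|h(F)^Ng\|^{2k}\in\mathcal M_{r'}^1.$$

Lemma 2, applied to $1-\chi^{2N}$, shows that $\|g\|^2-\|\chi(F)^Ng\|^2\in\mathcal M^1_{r+nNf}$. We multiply this by the sos polynomial $\sum_{i=0}^{k-1}\|g\|^{2i}\|\chi(F)^Ng\|^{2(k-1-i)}$ and add the previous relation, to obtain

$$\|g\|^{2k}-(g^THg)^k\in\mathcal M_{r'}^1,\qquad H:=h(F)^{2N}. \tag{7}$$

Now average (7) over a standard Gaussian $g$. By Gauss–Hermite quadrature the average is a finite convex combination, so it stays in the cone. Wick's formula reads

$$\mathbb E(g^THg)^k=\sum_{\pi}\ \prod_{c\text{ cycle of }\pi}2^{|c|-1}\,\mathrm{Trace}(H^{|c|}),$$

where $\pi$ runs through the permutations of $k$ elements. Every term is sos in $x$, and the $k$-cycles contribute $2^{k-1}(k-1)!\,\mathrm{Trace}(H^k)$. Moreover

$$\frac{\mathbb E\|g\|^{2k}}{2^{k-1}(k-1)!}=p\prod_{i=1}^{k-1}\frac{p+2i}{2i}\le kD.$$

Hence $kD-\mathrm{Trace}(H^k)\in\mathcal M^1_{r'}$. By Lagrange's identity, $\|a\|^2I-aa^T$ is sos for every column $a$ of $h(F)^{Nk}$. Summing over the columns shows that $\mathrm{Trace}(H^k)I-H^k$ is sos. Consequently

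$$kD\,I-h(F)^{2Nk}\in\mathcal M_{r'}^p. \tag{8}$$

By (5) and the choice of $N$, the polynomial

$$\psi(t)=t+\tfrac{24}{25}\delta+\frac{\delta}{50kD}\,h(t)^{2Nk}$$

is nonnegative on $[-\delta,1]$. Lemma 2 gives $\psi(F)\in\mathcal M_{r'}^p$. Adding $\delta/(50kD)$ times (8) proves (4). ■

**Remark.** The hypothesis $I\pm F\in\mathcal M_d^p$ fixes the scale on which $\epsilon$ is measured. Under the constraint qualification it holds, for some $d$, after $F$ is divided by a suitable constant. For a robust SDP with decision variables $y$, the theorem applies to $F(\cdot,y)$ for each fixed $y$.

## 4. A MATCHING LOWER BOUND

Let $\mathcal S\subset(\mathbb R^p)^{\otimes k}$ be the space of symmetric tensors. We identify it with $\mathbb R^D$ through the orthonormal basis obtained by symmetrizing and normalizing the tensors $e_{i_1}\otimes\dots\otimes e_{i_k}$. For a symmetric $p\times p$ matrix $X$, let $X^{(i)}$ denote its action on the $i$-th tensor factor, and define

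$$Q(X)=\frac1k\sum_{i=1}^kX^{(i)}\Big|_{\mathcal S},\qquad A(X)=\mathrm{diag}\big(Q(X),\,I-X,\,I+X\big).$$

In this section $q=D+2p$ denotes the size of $A$. For $k=2$, $Q(X)$ is the Lyapunov operator of Section 1. We consider $F=X$ with two descriptions of the uncertainty.

*Example A.* The parameters are the entries of $X$ on and above the diagonal, and $G=-A(X)$. Then $G$ is affine and $\mathbf\Delta=\{X:0\preceq X\preceq I\}$.

*Example B.* The parameters also include the entries of a $q\times q$ matrix $Z$. The matrix $G$ is diagonal and lists the entries of $\pm(Z^TZ-A(X))$. Then $\mathbf\Delta$ is the variety

$$\mathcal V=\{(X,Z):Z^TZ=A(X)\}.$$

In both examples the optimal value of (1) is zero. The identity

$$\|v\|^{2k-2}v^TXv=(v^{\otimes k})^TQ(X)\,v^{\otimes k}$$

is a certificate of type $(k,0)$ in Example A. In Example B we write $A=Z^TZ+(A-Z^TZ)$ and express products of two forms in $v$ as differences of squares. This gives a certificate of type $(k,1)$. In the same way $I\pm F\in\mathcal M_1^p$ in both examples.

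The constraint qualification also holds. By Lemma 2, $p-\mathrm{Trace}(X^2)\in\mathcal M^1_2$, which settles Example A. In Example B we use in addition that $\mathrm{Trace}(A(X)-Z^TZ)\in\mathcal M_0^1$, and that $M+\mathrm{Trace}(X^2)-\mathrm{Trace}\,A(X)$ is sos for large $M$.

**Theorem 4.** There are absolute constants $c>0$ and $C_0$ such that, for $2\le k\le p/C_0$, both examples satisfy

$$\gamma_{l,r}\ge c\,\min\Big\{1,\frac{(\log D)^2}{r^2}\Big\}\quad\text{for all }1\le l\le k/2\text{ and }r\ge1.$$

The idea is to continue a certificate to a matrix $X$ with one slightly negative eigenvalue, whose eigenvector is $v$. The constraint $Q(X)\succeq0$ will then be violated only on tensors that contain more than $3k/4$ copies of $v$. A multiplier of degree $k/2$ in $v$ cannot produce that many copies unless it extracts $v$ from $X$, and we hide $v$ by placing many large eigenspaces nearby. The use of polynomial growth estimates to bound degrees of certificates goes back to (Stengle, 1996).

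We need three lemmas. The first is a version, for real polynomial maps, of the quantum no-cloning bounds of (Werner, 1998). For a unit vector $v$, let $P(v)$ be the spectral projector of $\sum_{i=1}^k(vv^T)^{(i)}$ on $(\mathbb R^p)^{\otimes k}$ for the eigenvalues greater than $3k/4$.

**Lemma 5.** Let $v$ be uniformly distributed on the unit sphere of a subspace of $\mathbb R^p$ of dimension $n\ge2k$. If $w(v)$ is a polynomial of degree at most $5k/8$ with values in $(\mathbb R^p)^{\otimes k}$, then

$$\mathbb E\|P(v)w(v)\|^2\le8^k(2k/n)^{k/16}\ \mathbb E\|w(v)\|^2.$$

**Proof.** Put $a=\lfloor3k/4\rfloor+1\le k$. The projectors $(vv^T)^{(i)}$ commute, so $P(v)$ is bounded above by the sum of their $\binom ka\le2^k$ products of $a$ distinct factors. We treat each product separately and sum over the coordinates of the other $k-a$ tensor factors. After projecting onto the subspace, it suffices to prove

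$$\mathbb E\langle v^{\otimes a},w(v)\rangle^2\le4^a(2k/n)^{k/16}\,\mathbb E\|w(v)\|^2 \tag{9}$$

for $v$ on the sphere of $\mathbb R^n$ and $w$ with values in $(\mathbb R^n)^{\otimes a}$.

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. The contraction $\Gamma:w\mapsto v^Tw$ from $L^2\otimes\mathbb R^n$ to $L^2$ has norm at most one. It splits as $\Gamma_++\Gamma_-$, where $\Gamma_\pm$ maps $\mathcal H_j\otimes\mathbb R^n$ to $\mathcal H_{j\pm1}$. Both parts are orthogonal direct sums of compressions of $\Gamma$, so they have norm at most one.

For a harmonic form $g$ of degree $j\ge1$, the component of $v_ig$ in $\mathcal H_{j-1}$ is $\partial_ig/(n+2j-2)$. Also $\mathbb E\|\nabla g\|^2=j(n+2j-2)\mathbb Eg^2$. Passing to the adjoint, we find that $\Gamma_+:\mathcal H_{j-1}\otimes\mathbb R^n\to\mathcal H_j$ has squared norm $j/(n+2j-2)\le j/n$.

Expand the $a$ successive contractions in (9) into $2^a$ words in $\Gamma_\pm$. A word annihilates $w$ unless it contains at least $(a-5k/8)/2\ge k/16$ letters $\Gamma_+$. All degrees that occur are at most $5k/8+a\le2k$. Each word therefore multiplies the norm of $w$ by at most $(2k/n)^{k/32}$, and (9) follows. ■

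**Lemma 6.** Let $0<\delta\le1/100$. If a complex polynomial $\psi$ of degree at most $2r$ satisfies $|\psi(s)|\le s+\delta$ on $[0,1]$, then

$$|\psi(s)|\le441\,\delta\,\mathrm e^{80r\sqrt\delta}\quad\text{for all complex }s\text{ with }|s|\le100\delta.$$

**Proof.** The function $\mathrm e^{4\mathrm ir\theta}\psi(\sin^2\theta)/(\theta+\mathrm i\sqrt\delta)^2$ is bounded and analytic in the closed upper half-plane. Its modulus is at most one on the real axis, and hence throughout the half-plane. Every $s$ with $|s|\le100\delta$ equals $\sin^2\theta$ for some $\theta$ with $\Im\theta\ge0$ and $|\theta|\le2\sqrt{|s|}\le20\sqrt\delta$. ■

**Lemma 7.** Let $J,b$ be positive integers, $L=Jb$, and $\tau_j=3+j/J$ for $j=1,\dots,J$. Let $\psi$ be a polynomial with $|\psi(z)|\le1$ for $|z|\le100$. If its Taylor coefficients of orders $0,\dots,b-1$ at every $\tau_j$ have modulus at most $3000^{-L}$, then $|\psi(-1)|\le3\cdot19^{-L}$.

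**Proof.** Put $\omega(z)=\prod_j(z-\tau_j)^b$. The residue theorem gives

$$\frac{\psi(-1)}{\omega(-1)}=\frac1{2\pi\mathrm i}\oint_{|z|=100}\frac{\psi(z)\,dz}{(z+1)\omega(z)}-\sum_{j=1}^J\operatorname*{Res}_{z=\tau_j}\frac{\psi(z)}{(z+1)\omega(z)}.$$

The first term has modulus at most $2\cdot96^{-L}$. In the $j$-th residue we replace $\psi$ by its Taylor polynomial of degree $b-1$ and integrate over $|z-\tau_j|=1/(2J)$. On this circle the Taylor polynomial is bounded by $2\cdot3000^{-L}$, and

$$\prod_i|z-\tau_i|\ge\frac{(j-1)!\,(J-j)!}{(2J)^J}\ge\frac{J!}{(8J)^J}\ge22^{-J}.$$

The residues thus contribute at most $(22/3000)^L$ in total. Since $|\omega(-1)|\le5^L$, the claim follows. ■

**Proof of Theorem 4.** Take $C_0=10^{200}$ and set

$$J=\Big\lfloor\tfrac1{40}\log_{10}\frac pk\Big\rfloor\ge5,\qquad b=\Big\lceil\frac k{16}\Big\rceil,\qquad L=Jb,\qquad\delta=10^{-4}\min\Big\{1,\frac{L^2}{r^2}\Big\}.$$

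Then $Jk/16\le L\le Jk/2$, so $L$ is at least a constant multiple of $\log D$. The bound in Lemma 6 is at most $B:=441\,\mathrm e^L\delta$.

Suppose that

$$v^TXv+\gamma=\|u(v,X,Z)\|^2\quad\text{for all }\|v\|=1,\ (X,Z)\in\mathcal V, \tag{10}$$

where $u$ is a real polynomial vector of degree at most $k/2$ in $v$ and at most $r$ in $(X,Z)$. We will show that $\gamma\ge\delta/2$.

This implies the theorem. In Example B a certificate of type $(l,r)$ gives (10), because $G$ vanishes on $\mathcal V$. In Example A it gives (10) with $r+1\le2r$ in place of $r$, after the substitution $A(X)=Z^TZ$. From now on we may assume that $\gamma\le\delta$.

*Step 1: Splitting the certificate.* Let $R\in\mathrm O(p)$ and $W\in\mathrm O(q)$ be independent and Haar distributed. For $\lambda\in[0,1]^p$, let $u(\lambda)$ be the value of $u$ at

$$v=Re_1,\qquad X=R\,\mathrm{diag}(\lambda)R^T,\qquad Z=WA(X)^{1/2}.$$

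With $\rho=\mathrm{diag}(R^{\otimes k}|_{\mathcal S},R,R)$ we have

$$A(X)=\rho\,\mathrm{diag}(\alpha_1(\lambda),\dots,\alpha_q(\lambda))\,\rho^T.$$

The first $D$ functions $\alpha_i$ are the means $(\lambda_{i_1}+\dots+\lambda_{i_k})/k$, and the others are of the form $1\pm\lambda_j$.

The vector $u(v,X,W\rho\,\mathrm{diag}(y)\rho^T)$ is a polynomial of degree at most $r$ in $(\lambda,y)$. Group its monomials according to the set $K\subset\{1,\dots,q\}$ of indices $i$ for which $y_i$ has an odd exponent. Setting $y_i=\alpha_i(\lambda)^{1/2}$ then gives

$$u(\lambda)=\sum_K\Big(\prod_{i\in K}\alpha_i(\lambda)^{1/2}\Big)u_K(\lambda), \tag{11}$$

where each nonzero $u_K$ is a polynomial in $\lambda$ with $|K|+2\deg u_K\le2r$. Its coefficients depend on $R$ and $W$. For $\sigma\in\{\pm1\}^q$, the substitution

$$W\mapsto W\rho\,\mathrm{diag}(\sigma)\rho^T \tag{12}$$

multiplies $u_K$ by $\prod_{i\in K}\sigma_i$.

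Let $\mathcal P\subset L^2(\mathrm O(q))$ be spanned by the monomials in the entries of $W$ that have total degree at most $r$ and degree at most $3L$ in the first $D$ columns. Let $\Pi$ be the orthogonal projector onto $\mathcal P$, applied componentwise for fixed $R$. The space $\mathcal P$ is invariant under right translations by $\mathrm O(D)\times\mathrm O(2p)$, so $\Pi$ commutes with (12). It follows that all the vectors $\Pi u_K$ and $(1-\Pi)u_K$ are mutually orthogonal as functions of $W$. This remains true for complex $\lambda$.

Define the line $\lambda(s)=(s,\lambda_2,\dots,\lambda_p)$ as follows. Each of $\lambda_2,\dots,\lambda_p$ is one of the numbers $\delta\tau_1,\dots,\delta\tau_J$, with $\tau_j$ as in Lemma 7, and each of these numbers is used at least $\lfloor(p-1)/J\rfloor$ times. Put

$$\mathcal N=\{i:\alpha_i(\lambda(-\delta))<0\},$$

and call $K$ even or odd according to the parity of $|K\cap\mathcal N|$. With $\alpha_K=\prod_{i\in K}\alpha_i$, define

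$$\varphi_+=\sum_{K\text{ even}}\alpha_K\,\mathbb E\|\Pi u_K\|^2,\qquad\varphi_-=\sum_{K\text{ odd}}\alpha_K\,\mathbb E\|\Pi u_K\|^2,$$

$$\varphi_\infty=\sum_K\alpha_K\,\mathbb E\|(1-\Pi)u_K\|^2.$$

As functions of real $\lambda$ these are polynomials of degree at most $2r$, and they are nonnegative on $[0,1]^p$. By (10) and orthogonality,

$$\lambda_1+\gamma=\varphi_+(\lambda)+\varphi_-(\lambda)+\varphi_\infty(\lambda) \tag{13}$$

holds on the cube, and hence identically. By construction $\varphi_+(\lambda(-\delta))\ge0$. It remains to show that the other two terms are small at $\lambda(-\delta)$.

*Step 2: A bound in the complex plane.* With Hermitian norms, we claim that

$$\sum_K|\alpha_K|\ \mathbb E\big(\|\Pi u_K\|^2+\|(1-\Pi)u_K\|^2\big)\le B\quad\text{at }\lambda(s),\ |s|\le100\delta. \tag{14}$$

The left-hand side is the expectation of a finite sum of terms $|\alpha_K\xi^2|$, where $\xi$ is a component of $\Pi u_K$ or of $(1-\Pi)u_K$. Fix $s_0$ in the disc. Multiply each polynomial $\alpha_K\xi^2$ by a unimodular number, depending measurably on $(R,W)$, that makes it nonnegative at $s_0$. The expected sum is a polynomial in $s$ of degree at most $2r$. By (13) its modulus is at most $s+\delta$ on $[0,1]$, and its value at $s_0$ is the left-hand side of (14). Lemma 6 proves the claim.

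In particular, the polynomials $\varphi_-(\lambda(\delta z))$ and $\varphi_\infty(\lambda(\delta z))$ are bounded by $B$ for $|z|\le100$.

*Step 3: The term $\varphi_\infty$.* Fix $s\in[0,4\delta]$. Then $\lambda(s)/(4\delta)$ lies in the cube. By (13), the polynomial $\psi(t)=\varphi_\infty(t\lambda(s)/(4\delta))$ satisfies $0\le\psi(t)\le t+\delta$ on $[0,1]$.

Since $A$ is block diagonal, $1-\Pi$ annihilates all monomials of $u$ that have degree at most $3L$ in the first $D$ columns of $Z$. Those columns are $O(\sqrt t)$ as $t\downarrow0$, so $\psi$ vanishes at zero to order greater than $3L$. Lemma 6 and the Schwarz lemma give

$$0\le\varphi_\infty(\lambda(s))=\psi(4\delta)\le25^{-3L}B\le3000^{-L}B.$$

Lemma 7, with $(L,1)$ in place of $(J,b)$, now yields

$$|\varphi_\infty(\lambda(-\delta))|\le3\cdot19^{-L}B. \tag{15}$$

*Step 4: The term $\varphi_-$.* Fix $j\in\{1,\dots,J\}$. On the disc $|z-\tau_j|\le1$, every $\alpha_i(\lambda(\delta z))$ has positive real part. Thus (11) defines $\Pi u(\lambda(\delta z))$ as an analytic function of $z$ on this disc, with an expansion $\sum_{\nu\ge0} w_\nu(z-\tau_j)^\nu$. By orthogonality, (14) and Cauchy's estimate,

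$$\mathbb E\|w_\nu\|^2\le B. \tag{16}$$

Condition on $X_0=R\,\mathrm{diag}(\lambda(\delta\tau_j))R^T$. Then $v$ is uniformly distributed on the unit sphere of the eigenspace of $X_0$ for the eigenvalue $\delta\tau_j$. This space has dimension $n\ge\lfloor(p-1)/J\rfloor+1\ge p/J$. Since

$$2k/n\le2J\cdot10^{-40J}\le8^{-16}\,10^{-32J},$$

Lemma 5 applies, and its constant is at most $10^{-2Jk}\le10^{-4L}$.

Along the line we have $X=X_0+\delta(z-\tau_j)vv^T$. The map $X\mapsto A(X)^{1/2}$ is real analytic near $X_0$, because $A(X_0)\succ0$. For given $X_0$, the components of $w_\nu$ are therefore polynomials in $v$ with values in $\mathcal P$, of degree at most $k/2+2\nu$. For $\nu<b$ this degree is at most $5k/8$.

Let $P_R$ be the orthogonal projector onto the span of the columns of $\rho$ indexed by $\mathcal N$. These columns lie in $\mathcal S$. Since $\lambda_2,\dots,\lambda_p>3\delta$, a mean of $k$ entries of $\lambda(-\delta)$ can be negative only if the first entry occurs more than $3k/4$ times. Hence

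$$P_R\preceq P(v). \tag{17}$$

By (12), the contribution of the odd sets $K$ to $w_\nu$ is

$$w_\nu^-(W)=\tfrac12\Big(w_\nu(W)-w_\nu\big(W\,\mathrm{diag}(I_D-2P_R,\,I_{2p})\big)\Big).$$

To estimate it, consider the action of $\mathrm O(D)$ on $\mathcal P$ by right translation. The defining monomials give an equivariant surjection $\Phi$ onto $\mathcal P$ from a finite orthogonal sum of tensor powers $\mathcal S^{\otimes h}$ with $0\le h\le3L$. The map $\iota=\Phi^*(\Phi\Phi^*)^{-1/2}$ is then an equivariant isometric embedding of $\mathcal P$ into that sum, and it does not depend on $R$. On $\mathcal S^{\otimes h}$ the operator $\frac12(I-(I-2P_R)^{\otimes h})$ is a projector bounded above by $\sum_{i=1}^hP_R^{(i)}$. Together with (17) this gives

$$\int\|w_\nu^-\|^2\,dW\le\sum_{\zeta}\sum_{i=1}^{h(\zeta)}\|P(v)^{(i)}\zeta\|^2,$$

where $\zeta\in\mathcal S^{\otimes h(\zeta)}$ runs through the blocks of the components of $\iota w_\nu$.

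For $\nu<b$ and given $X_0$, each $\zeta$ is a polynomial in $v$ of degree at most $5k/8$. Apply Lemma 5 to its $i$-th factor $\mathcal S\subset(\mathbb R^p)^{\otimes k}$, summing over the coordinates of the other factors. After averaging over $X_0$ and using (16), we obtain

$$\mathbb E\|w_\nu^-\|^2\le3L\cdot10^{-4L}B\quad\text{for }\nu<b.$$

The $\nu$-th Taylor coefficient of $\varphi_-(\lambda(\delta z))$ at $\tau_j$ equals $\sum_{i=0}^\nu\mathbb E\,(w_i^-)^Tw_{\nu-i}^-$. For $\nu<b$ its modulus is at most $3L^2\,10^{-4L}B\le3000^{-L}B$, because $L\ge5$. This holds for every $j$, so Lemma 7 gives

$$|\varphi_-(\lambda(-\delta))|\le3\cdot19^{-L}B. \tag{18}$$

*Step 5: Conclusion.* Evaluate (13) at $\lambda(-\delta)$. By (15), (18) and $L\ge5$,

$$\gamma-\delta\ge-6\cdot19^{-L}B=-2646\,(\mathrm e/19)^L\,\delta\ge-\delta/2.$$

Hence $\gamma\ge\delta/2$. ■

**Remark.** In Example B the proof uses the certificate only at the points of $\mathcal V$. The bound therefore persists if any polynomials that vanish on $\mathcal V$ are added as constraints. This includes all products of the constraints and all principal minors of $G$.

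## 5. APPLICATION TO THE SIZE OF THE RELAXATIONS

The two theorems determine the worst-case loss of the matrix relaxation relative to scalarization. Let $E(p,k,r)$ be the supremum of $\gamma_{1,r}$ over all $m$, all $G$, and all affine $p\times p$ matrices $F$ that satisfy $I\pm F\in\mathcal M_1^p$ and have a certificate of type $(k,1)$.

**Corollary 8.** There are absolute constants $c_1,c_2>0$ such that, for $p\ge2C_0$, $2\le k\le p$ and $r\ge1$,

$$c_1\min\Big\{1,\frac{k^2\log^2(2p/k)}{r^2}\Big\}\le E(p,k,r)\le c_2\min\Big\{1,\frac{k^2\log^2(2p/k)}{r^2}\Big\}.$$

The same bounds hold if $G$ is required to satisfy the constraint qualification and to be affine. They also hold with "diagonal and quadratic" in place of "affine".

**Proof.** We have $E\le1$ because $I+F\in\mathcal M_1^p$. Theorem 3 with $d=f=1$ gives the rest of the upper bound. For $k\le p/C_0$ the lower bound is Theorem 4. For larger $k$ we use the examples with $k'=\lfloor p/C_0\rfloor\ge2$. A certificate of type $(k',1)$ is also of type $(k,1)$, and both $k'\log(2p/k')$ and $k\log(2p/k)$ have the order of $p$. ■

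We finally return to the Lyapunov operator of Section 1, which is Example A with $k=2$. Here $m=p(p+1)/2$ and $q=m+2p$.

**Corollary 9.** In this example the scalarized relaxation of type $(2,0)$ is exact, and its Gram matrices have $O(p^4)$ rows. For large $p$ and $p^{-2}\le\epsilon\le c/2$, with $c$ as in Theorem 4, the least order at which the matrix relaxation has error at most $\epsilon$ is $\Theta(\log p/\sqrt\epsilon)$. With the full monomial basis of that order, its Gram matrices have

$$\exp\big(\Theta(\log^2p/\sqrt\epsilon)\big)$$

rows.

**Proof.** By Lemma 1 the scalarized relaxation needs Gram matrices with at most $qD=O(p^4)$ rows. The order $r$ of the matrix relaxation is given by Theorems 3 and 4. Its Gram matrices have $p\binom{m+r}r$ and $pq\binom{m+r}r$ rows. Since $r=O(p\log p)$, we have $p^{r/2}\le(m/r)^r\le\binom{m+r}r\le(m+1)^r$ for large $p$. ■

The size is thus $p^{\Theta(\log p)}$ at a fixed small accuracy and $\exp(\Theta(p\log^2p))$ at accuracy $p^{-2}$. Hence the quadratic growth established by Hol and Scherer at a fixed order does not extend to polynomial growth at a fixed accuracy with full bases. This is so even for affine problems that scalarization solves exactly with quartic multipliers. Conversely, under the hypotheses of Theorem 3 with $k$, $d$, $f$ and $\epsilon$ fixed, the matrix relaxation never needs more than quasi-polynomial size in $m$, $p$ and $q$.

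**Remark.** The constants have not been optimized, and the lower bounds are asymptotic. The degree bound holds for every choice of basis, whereas the size bound concerns full monomial bases. Both depend on the description $G$, since adding the redundant constraint $X\succeq0$ makes the examples trivial. We have not determined whether the factor $\log p$ is also needed for the standard descriptions of a ball or a box.
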